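# CONVEX VECTOR FUNCTIONS FOR NONCLOSED CONES AND THE ORDER OF DERIVATIVE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinh and Kim proved that, for a closed convex cone $C\subset\mathbb R^m$, a twice continuously differentiable function on an open convex set is $C$-convex exactly when its second derivative is $C$-definite. We extend this characterization to every convex cone and to every function that is continuous on segments, using second differences and a subspace determined by the germ of the function. We then ask how many derivatives at a point are needed to decide local convexity along a line, outside a nowhere dense set of points. Derivatives up to order $m+1$ suffice for every convex cone. For semialgebraic cones order $\lfloor m/3\rfloor+2$ suffices, and for each $m\ge3$ there is a pointed semialgebraic cone for which no smaller order does. The same bounds hold for strict convexity with respect to closed cones with nonempty interior.

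*Mathematics Subject Classification.* 26B25, 52A41, 90C29, 14P10.

*Key words and phrases.* Convex vector function, nonclosed cone, second order characterization, strict convexity, semialgebraic set.

## 1. Introduction

The Hessian test is the usual way of recognizing a smooth convex function. Its vector form is Theorem 4.9 of Tinh and Kim [15]: if $C\subset\mathbb R^m$ is a closed convex cone and $D\subset\mathbb R^n$ is open and convex, then a $\mathcal C^2$ function $f:D\to\mathbb R^m$ is $C$-convex if and only if
$$D^2f(x)(h,h)\in C\qquad\text{for all }x\in D,\ h\in\mathbb R^n.\tag{1.1}$$
Much work has gone into weakening the smoothness in such tests. For vector functions we mention [4] and [9], and for scalar functions [3] and the recent papers [11], [12]. Scalar criteria pass to vector functions through the functions $\xi f$, where $\xi$ is linear and nonnegative on $C$. But convexity of all these functions only expresses convexity with respect to the closure of $C$. This leaves out the lexicographic order. It also leaves out strict convexity, which is convexity with respect to the interior of a cone; the scalar case is treated in [14]. For such cones (1.1) can fail completely: the second derivative of a $C$-convex curve may lie outside $C$ at every point (Example 3.4).

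Our purpose is to remove the closedness of $C$ and to determine how many further derivatives this requires. We first give a characterization valid for all convex cones and all functions continuous on segments (Theorem 3.1). For $\mathcal C^2$ functions it reads
$$D^2f(x)(h,h)\in\operatorname{cl}\big(C\cap L_f(x;h)\big)\qquad\text{for all }x\in D,\ h\ne0,\tag{1.2}$$
where $L_f(x;h)$ is the smallest subspace modulo which $t\mapsto f(x+th)$ is affine near $0$. For closed $C$ this is (1.1). The restriction to a subspace is in the spirit of the facial reduction of Borwein and Wolkowicz [2].

Unlike (1.1), condition (1.2) involves the whole germ of $f$. We therefore study tests that use only the derivatives of orders $2,\dots,r$ along a line and decide local convexity outside a nowhere dense set (Definition 3.5). Every convex cone has an explicit test of order $m+1$. Our main result, Theorems 5.4 and 5.6, is that the least order which suffices for all semialgebraic convex cones in $\mathbb R^m$ is exactly
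$$\lfloor m/3\rfloor+2 .$$
We know of no earlier result of this kind. The optimal test is obtained by cell decomposition and is not given by a closed formula. For the class of all convex cones we only locate the optimal order between $\lfloor m/3\rfloor+2$ and $m+1$.

Section 2 fixes notation and collects the tools. The characterizations for arbitrary cones are in Section 3. Section 4 proves a rigidity property of curves that osculate a family of boundary curves of a cone. Section 5 derives the optimal order from it, and Section 6 treats strict convexity and two particular orders.

## 2. Preliminaries

By a *convex cone* we mean a nonempty convex set $C\subset\mathbb R^m$ with $tC\subset C$ for all $t>0$. It need not be closed or pointed, and it need not contain $0$. We write $C'$ for the set of linear functionals that are nonnegative on $C$. A function $f$ on a convex set $D$ is *$C$-convex* if
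$$\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\in C\qquad(x,y\in D,\ x\ne y,\ 0<\lambda<1).$$
If $0\in C$, this is the usual notion. If $C=\operatorname{int}K$, it is strict convexity with respect to $K$ in the sense of [15].

The letters $I,J$ denote nonempty open intervals, and subintervals are understood to be open. The *gaps* of $\varphi:I\to\mathbb R^m$ are the vectors
$$\varphi\langle a,b,c\rangle=\frac{c-b}{c-a}\varphi(a)+\frac{b-a}{c-a}\varphi(c)-\varphi(b),\qquad a<b<c .$$
Thus $\varphi$ is $C$-convex when all its gaps lie in $C$. Let $L_\varphi(J)$ be the span of the gaps of $\varphi|_J$. A functional $\xi$ annihilates $L_\varphi(J)$ exactly when $\xi\varphi$ is affine on $J$. In particular $L_\varphi(J)=\operatorname{span}\varphi''(J)$ if $\varphi$ is $\mathcal C^2$. Put
$$L_\varphi(t)=\bigcap_{J\ni t}L_\varphi(J).$$
By finite dimensionality, $L_\varphi(t)=L_\varphi(J)$ for all small $J\ni t$. Hence
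$$L_\varphi(s)\subset L_\varphi(t)\quad\text{for all }s\text{ near }t.\tag{2.1}$$
For $f$ defined on an open set and $\varphi(t)=f(x+th)$, we put $L_f(x;h)=L_\varphi(0)$.

The first lemma is the separation theorem [13, Theorem 11.3] applied to a point and a cone.

**Lemma 2.1.** *Let $C_0$ be a convex cone in a subspace $L\subset\mathbb R^m$ and let $y\in L\setminus C_0$. Then there is $\xi\in C_0'$, not identically zero on $L$, with $\xi y\le0$.*

The next two lemmas are classical. The first goes back to Schwarz, and the second is the usual Wronskian argument. We write
$$\Delta_s^2\varphi(t)=s^{-2}\big(\varphi(t+s)+\varphi(t-s)-2\varphi(t)\big).$$

**Lemma 2.2.** *A continuous function $u:I\to\mathbb R$ with $\limsup_{s\downarrow0}\Delta_s^2u(t)\ge0$ for all $t$ is convex.*

*Proof.* If $u$ exceeds one of its chords, so does $u+\varepsilon t^2$ for small $\varepsilon>0$. The difference between this function and its chord has an interior maximum. At that point $\Delta_s^2u\le-2\varepsilon$ for small $s$, a contradiction. □

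**Lemma 2.3.** *Let $g:I\to\mathbb R^m$ be $\mathcal C^{m-1}$. Every subinterval contains an interval $J$ such that, for some $0\le d\le m$, the vectors $g(t),\dots,g^{(d-1)}(t)$ form a basis of $\operatorname{span}g(J)$ for each $t\in J$.*

*Proof.* Take the largest $d$ for which these vectors are independent at some point of the subinterval, and take $J$ on which they stay independent. The cases $d=0$ and $d=m$ are clear. Otherwise $g^{(d)}=\sum_{i<d}a_ig^{(i)}$ on $J$ with continuous $a_i$. By uniqueness for linear differential equations, a functional that annihilates the $d$ vectors at one point annihilates $g(J)$. □

"Analytic" means real analytic. We often use the fact that the span of the values of an analytic map on a connected manifold does not change when the map is restricted to a nonempty open subset. We also need the following published results.

**(A)** ([1]) Sets defined by first order formulas from semialgebraic sets are semialgebraic. Every semialgebraic set is a finite disjoint union of semialgebraic analytic cylindrical cells, called *cells* below. A cell is a locally closed analytic submanifold, and its projection onto an initial block of coordinates is a submersion onto a cell.

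**(B)** ([5], [6]) Globally subanalytic sets are closed under first order definitions and include the graphs of analytic maps restricted to relatively compact balls and boxes. A globally subanalytic relation with nonempty fibres over an open ball has an analytic selection over some smaller ball.

**(C)** (Rellich; see [8, Chapter II, §6]) A symmetric matrix depending analytically on one real variable has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

A somewhere dense locally closed subset of $\mathbb R$ contains an interval. So (A) has the following consequence.

**(D)** A continuous curve with values in a finite union of semialgebraic sets maps some subinterval into one of them.

## 3. Characterizations

In this section $C\subset\mathbb R^m$ is an arbitrary convex cone and $D\subset\mathbb R^n$ is nonempty, open and convex. The distance to the empty set is $+\infty$.

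**Theorem 3.1.** *Let $f:D\to\mathbb R^m$ be continuous on segments. Then $f$ is $C$-convex if and only if, for all $x\in D$ and $h\neq0$,*
$$\liminf_{s\downarrow0}\ \operatorname{dist}\Big(\frac{f(x+sh)+f(x-sh)-2f(x)}{s^2},\ C\cap L_f(x;h)\Big)=0.\tag{3.1}$$
*If $f$ is twice differentiable, (3.1) is equivalent to (1.2).*

*Proof.* If $f$ is $C$-convex, the quotient in (3.1) is a positive multiple of a gap, so it lies in $C\cap L_f(x;h)$ for small $s$.

Conversely, assume (3.1). Let $\varphi(t)=f(x+th)$ with $h\ne0$, and take $a<b<c$ in its domain. Put $L=L_\varphi((a,c))$ and $y=\varphi\langle a,b,c\rangle$. By continuity $y\in L$. The set $C_0=C\cap L$ contains $C\cap L_\varphi(t)$ for all $t\in(a,c)$, so it is nonempty by (3.1).

Suppose that $y\notin C_0$, and take $\xi$ from Lemma 2.1. By (3.1), $\limsup_{s\downarrow0}\Delta^2_s(\xi\varphi)(t)\ge0$ on $(a,c)$. By Lemma 2.2 and continuity, $\xi\varphi$ is convex on $[a,c]$. Its gap at $a,b,c$ is $\xi y\le0$, so it is affine on $[a,c]$. Then $\xi$ annihilates $L$, a contradiction. Thus $y\in C$.

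The last assertion holds because the quotient converges to $D^2f(x)(h,h)$. □

The vector $D^2f(x)(h,h)$ always belongs to $L_f(x;h)$. So for closed $C$ we recover [15, Theorem 4.9].

**Corollary 3.2.** *Let $\varphi:I\to\mathbb R^m$ be $\mathcal C^2$. The set*
$$\Sigma_\varphi=\{t\in I:\varphi''(t)\in\operatorname{cl}(C\cap L_\varphi(t))\}$$
*is closed in $I$, and its interior is the set of points near which $\varphi$ is $C$-convex. If $\Sigma_\varphi$ is dense, then $\varphi$ is $C$-convex.*

*Proof.* Closedness follows from (2.1) and the continuity of $\varphi''$. The rest is Theorem 3.1. □

**Example 3.3.** Criterion (1.1) fails for every nonclosed cone. Take $c\in\operatorname{cl}C\setminus C$ and $e\in\operatorname{ri}C$, and let $\varphi(t)=t^2c/2+t^4e/12$. Then $\varphi''(t)=c+t^2e\in C$ for $t\neq0$, so $\varphi$ is $C$-convex by Corollary 3.2. However, $\varphi''(0)\notin C$.

**Example 3.4.** Let
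$$C=\Big\{y\in\mathbb R^3:y_3>\sqrt{y_1^2+y_2^2}\Big\}\cup\{0\},\qquad \varphi(t)=(-\cos t,-\sin t,t^2/2).$$
Then $\varphi''(t)=(\cos t,\sin t,1)\in\operatorname{cl}C\setminus C$ and $L_\varphi(t)=\mathbb R^3$ for all $t$. Hence $\varphi$ is $C$-convex, although none of its second order Taylor polynomials is.

The last example leads to tests of higher order. Convexity is unaffected by translating the variable or adding an affine map, so we do not include $t,\varphi,\varphi'$ among the data.

**Definition 3.5.** Let $r\ge2$. A set $R\subset(\mathbb R^m)^{r-1}$ is a *test of order $r$* for $C$ if, for every $\mathcal C^r$ curve $\varphi:I\to\mathbb R^m$, the equivalence
$$(\varphi''(t),\dots,\varphi^{(r)}(t))\in R\iff\varphi\text{ is }C\text{-convex near }t\tag{3.2}$$
holds for all $t$ in an open dense subset of $I$.

An exceptional set is needed even for $C=\mathbb R_+$, as the functions $\pm t^{2r}$ at $t=0$ show. By Corollary 3.2, a closed cone is a test of order two for itself. The same corollary turns any test into an exact global criterion.

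**Corollary 3.6.** *Let $R$ be a test of order $r$ for $C$, and let $f:D\to\mathbb R^m$ be $\mathcal C^r$. Then $f$ is $C$-convex if and only if, for all $x\in D$ and $h\ne0$,*
$$\big(D^2f(x+th)h^2,\dots,D^rf(x+th)h^r\big)\in R$$
*for a dense set of the numbers $t$ with $x+th\in D$.*

**Theorem 3.7.** *For every convex cone $C\subset\mathbb R^m$, the set*
$$R_C=\{(y_0,\dots,y_{m-1}):\ y_0\in\operatorname{cl}(C\cap\operatorname{span}\{y_0,\dots,y_{m-1}\})\}$$
*is a test of order $m+1$.*

*Proof.* By Lemma 2.3, $L_\varphi(t)=\operatorname{span}\{\varphi''(t),\dots,\varphi^{(m+1)}(t)\}$ on an open dense set. There the left side of (3.2) means $t\in\Sigma_\varphi$. It remains to remove the boundary of the closed set $\Sigma_\varphi$, which is nowhere dense. □

## 4. Osculating curves

Consider an analytic family of curves in a cone, each lying in a supporting hyperplane. We show that if $m\le3k+2$, then, on a suitable open set, a curve having contact of order $k$ with a member of the family at each of its points cannot leave these hyperplanes.

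**Proposition 4.1.** *Let $k\ge0$ and $m\le3k+2$, and let $P$ be an open ball in a Euclidean space. Let $\gamma:P\times I\to\mathbb R^m$ and $\xi:P\to(\mathbb R^m)^*$ be analytic, with*
$$\|\xi(p)\|=1,\qquad \xi(p)\gamma(q,t)\ge0,\qquad\xi(p)\gamma(p,t)=0\qquad(p,q\in P,\ t\in I).\tag{4.1}$$
*Then there is a nonempty open set $\Omega\subset P\times I$ with the following property. If $t\mapsto(p(t),t)$, $t\in J$, is an analytic curve in $\Omega$ and $g(t)=\gamma(p(t),t)$ satisfies*
$$g^{(i)}(t)=(\partial_t^i\gamma)(p(t),t)\qquad(0\le i\le k),\tag{4.2}$$
*then $\xi(p(s))g(t)=0$ for all $s,t\in J$.*

*Proof.* Regard $\xi$ as a map on $P\times I$, and put
$$\pi_{-1}=t,\qquad\pi_j=(t,\gamma,\partial_t\gamma,\dots,\partial_t^j\gamma)\quad(0\le j\le k).$$
Let $d$ be the largest integer such that $\gamma,\dots,\partial_t^{d-1}\gamma$ are independent at some point. By analyticity there is a nonempty open set $\Omega$ on which these $d$ vectors are independent and on which $\gamma$, $\xi$, all $\pi_j$ and all $(\pi_j,\xi)$ have constant rank. By Lemma 2.3, at each $(p,t)\in\Omega$ the $d$ vectors form a basis of $W_p=\operatorname{span}\gamma(p,I)$.

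*Case 1: $\xi$ has rank at most $k$ on $\Omega$.* Put $N_j=\ker D\pi_j$. The spaces $D\xi(N_j)$, $-1\le j\le k$, decrease with $j$, and their dimensions are constant on $\Omega$ and at most $k$. There are $k+2$ of them, so for some $0\le j\le k$,
$$D\xi(N_j)=D\xi(N_{j-1})\quad\text{on }\Omega.\tag{4.3}$$

Fix $s\in J$ and let $c(t)=(t,g(t),\dots,g^{(j)}(t))=\pi_j(p(t),t)$. Near $(p(s),s)$, the map $\pi_j$ is a submersion onto a manifold that contains the embedded arc $c$. So
$$M=\{(q,t):\pi_j(q,t)=c(t)\}$$
is a manifold near this point, with tangent spaces $\{v:D\pi_jv\in\mathbb Rc'(t)\}$.

At a point of $M$ choose $v$ with $D\pi_jv=c'(t)$. The definition of $M$ gives $D\pi_{j-1}v=D\pi_{j-1}\partial_t$, that is, $v-\partial_t\in N_{j-1}$. Since $D\xi\,\partial_t=0$, (4.3) yields $D\xi\,v\in D\xi(N_j)$. Subtracting an element of $N_j$ from $v$, we obtain a solution of
$$D\pi_jv=c'(t),\qquad D\xi\,v=0 .$$
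This linear system has constant rank, so its solution of least norm is a smooth vector field tangent to $M$. The integral curve through $(p(s),s)$ has the form $(q(t),t)$, with $\xi(q(t))=\xi(p(s))$ and $\gamma(q(t),t)=g(t)$. By (4.1), $\xi(p(s))g(t)=0$ for $t$ near $s$, and hence on $J$.

*Case 2: $\xi$ has rank at least $k+1$ on $\Omega$.* The function $q\mapsto\xi(q)\gamma(p,t)$ has a minimum at $q=p$. So the image of $D\xi(p)$ annihilates $W_p$. The functional $\xi(p)$ also annihilates $W_p$, and it is orthogonal to that image because $\|\xi\|=1$. Therefore
$$d\le m-(k+2)\le2k.\tag{4.4}$$

Suppose that the conclusion fails. For $s,\tau,t\in J$ put
$$\Gamma(\tau,t)=\gamma(p(\tau),t),\qquad U(s,\tau,t)=\xi(p(s))\Gamma(\tau,t).$$
Then $U(s,t,t)\not\equiv0$. Write $U=(\tau-s)^\mu U_1$, where $U_1$ is analytic and $U_1(s,s,t)\not\equiv0$. By analyticity and Lemma 2.3 we can choose $s_0\in J$ such that

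- $U_1(s_0,s_0,\cdot)\not\equiv0$ and $\xi(p(s_0))g\not\equiv0$;
- $g(s_0),\dots,g^{(m-1)}(s_0)$ span the same space as $g(J)$.

Translate so that $s_0=0$. Then $U(0,t,t)=\xi(p(0))g(t)$ vanishes at $0$ to order at most $m-1$. So the lowest nonzero homogeneous part $H(\tau,t)$ of the Taylor series of $U(0,\tau,t)$ has degree
$$\nu\le m-1\le3k+1.\tag{4.5}$$

We claim that $H$ has degree at least $2k$ in the variable $t$. By (4.2), $(\partial_t^i\Gamma)(\tau,\tau)=g^{(i)}(\tau)$ for $i\le k$. Differentiation gives $(\partial_\tau\partial_t^i\Gamma)(\tau,\tau)=0$ for $i<k$. Thus $\partial_\tau\Gamma$ is divisible by $(t-\tau)^k$.

By the rank theorem, $\gamma$ maps a neighborhood of $(p(0),0)$ onto an analytic submanifold. After shrinking the neighborhood, some linear map $A:\mathbb R^m\to\mathbb R^\ell$ restricts to a chart of this submanifold. Let $\chi$ be the inverse of the chart. By (4.1), the function $u=\xi(p(0))\chi$ is nonnegative on an open subset of $\mathbb R^\ell$ and vanishes at the points $A\Gamma(0,t)$. Hence its gradient vanishes there, and $Q(t)=\frac12D^2u(A\Gamma(0,t))$ is positive semidefinite. A nonnegative analytic function of one variable locally has an analytic square root. So (C) gives $Q(t)=B(t)^{\top}B(t)$ with $B$ analytic near $0$.

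Put $\delta(\tau,t)=A\Gamma(\tau,t)-A\Gamma(0,t)$. Then $\delta(0,t)=0$ and $\partial_\tau\delta$ is divisible by $(t-\tau)^k$. So $\delta$ vanishes at the origin to order at least $k+1$. Taylor's formula for $u$ gives
$$U(0,\tau,t)=\|B(t)\delta(\tau,t)\|^2+O\big((|\tau|+|t|)^{3k+3}\big).$$
By (4.5), $H=\|Z\|^2$, where $Z$ is the lowest nonzero homogeneous part of $B\delta$. We have $Z(0,t)=0$, so $\partial_\tau Z\ne0$. Moreover $\partial_\tau Z$ is divisible by $(t-\tau)^k$. Therefore $Z$ has degree at least $k$ in $t$. Leading coefficients cannot cancel in a sum of real squares, and the claim follows.

Since $\tau^\mu$ divides $H$, the claim gives $\nu-\mu\ge2k$. The function $w(t)=U_1(0,0,t)$ is the coefficient of $\tau^\mu$ in $U(0,\tau,t)$. It therefore vanishes at $0$ to order at least $\nu-\mu$, which is at least $d$ by (4.4). On the other hand,
$$w(t)=\frac{(-1)^\mu}{\mu!}\,\partial_s^\mu U(0,0,t)=\eta\,\gamma(p(0),t),\qquad\text{where }\ \eta=\frac{(-1)^\mu}{\mu!}(\xi\circ p)^{(\mu)}(0).$$
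Thus $\eta$ annihilates the basis $\partial_t^i\gamma(p(0),0)$, $i<d$, of $W_{p(0)}$. Hence $w\equiv0$, contrary to the choice of $s_0$. □

From now on we work with $g=\varphi''$ in place of $\varphi$. Given a convex cone $C$, call a continuous curve $g$ *good* if its second primitives are $C$-convex, and *bad* if it is good on no subinterval. Both properties pass to subintervals, and every curve is good or bad on some subinterval.

Let $\mathcal J^k=(\mathbb R^m)^{k+1}$, with coordinates $y_0,\dots,y_k$, and let $j^kg=(g,\dots,g^{(k)})$. A vector field $X$ on a submanifold of $\mathbb R\times\mathcal J^k$ is *holonomic* if $Xt=1$ and $Xy_i=y_{i+1}$ for $i<k$. Its integral curves have the form $t\mapsto(t,j^kg(t))$, and we call these $g$ the *curves of $X$*. The next proof uses the standard bracket argument for analytic vector fields (compare [10]).

**Proposition 4.2.** *Let $m\le3k+2$ and let $C\subset\mathbb R^m$ be a convex cone. No nonempty analytic submanifold $S\subset\mathbb R\times\mathcal J^k$ has analytic holonomic vector fields $X,Y$ such that all curves of $X$ are good and all curves of $Y$ are bad.*

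*Proof.* Suppose that $S,X,Y$ exist. Apply the Frobenius theorem on an open set where the Lie algebra generated by $X,Y$ has maximal rank, and pass to a leaf. We may then assume that this algebra spans every tangent space of $S$. After shrinking, $S=P\times I$ with $P$ a ball and $Y=\partial_t$. Put $\gamma=y_0$, so that $y_i=\partial_t^i\gamma$.

Let $V=\operatorname{span}\gamma(S)$; further shrinking does not change $V$. The gaps of a second primitive of a curve in $V$ lie in $V$, and $C\cap V\ne\emptyset$ because $V$ contains a good curve. So we may replace $\mathbb R^m$ by $V$ and $C$ by $C\cap V$. Every value of $\gamma$ lies on a good curve, so $\gamma(S)\subset\operatorname{cl}C$.

For each $p$, a second primitive $\varphi$ of $\gamma(p,\cdot)$ has a gap $\varphi\langle a,b,c\rangle\notin C$. Lemma 2.1 gives a unit functional $\xi\in C'$ that is nonpositive on this gap. The function $\xi\varphi$ is convex, and hence affine on $[a,c]$. By analyticity $\xi\gamma(p,\cdot)\equiv0$. Shrink $P$ and $I$ to be relatively compact in the original sets. Then the relation
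$$\{(p,\xi):\ \|\xi\|=1,\ \ \xi\gamma\ge0\text{ on }P\times I,\ \ \xi\gamma(p,\cdot)\equiv0\}$$
is globally subanalytic with nonempty fibres. By (B), on a smaller ball there is an analytic map $\xi(p)$ satisfying (4.1).

Take $\Omega$ from Proposition 4.1, fix $z_0=(p_0,t_0)\in\Omega$, and put $u=\xi(p_0)\gamma$. Choose $\varepsilon>0$ such that, for all measurable $\lambda:[t_0,t_0+\varepsilon]\to[0,1]$, the trajectory of
$$\lambda(t)X+(1-\lambda(t))Y$$
starting at $z_0$ stays in a fixed compact subset of $\Omega$. If $\lambda$ is a polynomial, this field is analytic and holonomic. Its trajectory then satisfies (4.2), so $u$ vanishes on it. By approximation in $L^1$ and Gronwall's inequality, the same holds for step functions $\lambda$ with values $0$ and $1$. Denoting flows by $\Phi$, we get
$$u\big(\Phi^{Z_l}_{\tau_l}\circ\dots\circ\Phi^{Z_1}_{\tau_1}(z_0)\big)=0$$
for all $l$, all $Z_i\in\{X,Y\}$ and all small $\tau_i\ge0$. Differentiation gives $(Z_1\cdots Z_lu)(z_0)=0$.

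The Lie algebra generated by $X,Y$ contains a frame near $z_0$, so all derivatives of $u$ vanish at $z_0$. Hence $u\equiv0$. This is impossible, because $\xi(p_0)$ is a nonzero functional on $V=\operatorname{span}\gamma(S)$. □

## 5. Semialgebraic cones

We say that $A\subset\mathcal J^N$ *carries* a $\mathcal C^N$ curve $g:I\to\mathbb R^m$ if $j^Ng(I)\subset A$. The first lemma is a semialgebraic form of the usual reduction of an implicit differential system to explicit ones.

**Lemma 5.1.** *For every semialgebraic set $A\subset\mathcal J^N$ there are finitely many cells $T_1,\dots,T_l\subset A$ with the following properties.*

(i) *Near each point of $T_i$ there is an analytic vector field on $T_i$ whose integral curves have the form $j^Ng$.*

(ii) *If $A$ carries $g$, then for some subinterval $J$ and some $i$ the cell $T_i$ carries $g|_J$, and $g|_J$ is a uniform limit of analytic curves carried by $T_i$.*

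*Proof.* We use induction on $\dim A$, the empty set being trivial. By (A) and (D) we may assume that $A$ is a cell. Let $\rho(y)=(y_0,\dots,y_{N-1})$. Let $A_1$ be the set of $y\in A$ for which $(y_1,\dots,y_N)$ is tangent to $\rho(A)$ at $\rho(y)$; for $N=0$ put $A_1=A$. This set is semialgebraic and carries every curve carried by $A$. Decompose it into cells. By (D) it suffices to treat each cell, and those of dimension less than $\dim A$ are covered by induction.

Each remaining cell $T$ is open in $A$. Locally it has analytic coordinates $(w,v)$ in which $\rho$ is the map $(w,v)\mapsto w$. The tangent vector $(y_1,\dots,y_N)$ is represented by an analytic function $F(w,v)$. A continuous curve $(w(t),v(t))$ is the $N$-jet of a $\mathcal C^N$ curve exactly when $w'=F(w,v)$. So the field $(F,0)$ satisfies (i). For (ii), approximate $v(t)$ uniformly by polynomials on a short compact interval, and solve $w'=F(w,v)$ with the same initial value. □

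In the next two lemmas $C$ is a semialgebraic convex cone and $k=\lfloor m/3\rfloor$. Thus $m\le3k+2$ and $k\le m-1$.

**Lemma 5.2.** *If a semialgebraic set $S\subset\mathcal J^k$ carries a good curve, it carries a good analytic curve. The same holds for bad curves.*

*Proof.* Restrict the given curve $g$ so that it spans the same subspace $L$ on every subinterval, and put $K=\operatorname{cl}(C\cap L)$. By Theorem 3.1, a good $g$ takes its values in $K$, while a bad $g$ takes its values in $L\setminus K$ on some subinterval. Apply Lemma 5.1(ii) to $\{y\in S:y_0\in K\}$ or to $\{y\in S:y_0\in L\setminus K\}$, respectively. A sufficiently close analytic approximation still spans $L$, and so it spans $L$ on every subinterval. By Theorem 3.1 it is good in the first case and bad in the second. □

Call a subset of $\mathcal J^k$ *pure* if it does not carry both a good curve and a bad curve.

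**Lemma 5.3.** *Every semialgebraic set $S\subset\mathcal J^k$ has a finite partition into pure semialgebraic sets.*

*Proof.* We use induction on $\dim S$ and may assume that $S$ is a cell. Let $\pi:\mathcal J^{m-1}\to\mathcal J^k$ be the projection. The set $R_C$ of Theorem 3.7 is semialgebraic. By that theorem and Corollary 3.2, curves carried by $R_C$ are good and curves carried by its complement are bad.

Apply Lemma 5.1 to $\pi^{-1}(S)\cap R_C$ and to $\pi^{-1}(S)\setminus R_C$. Denote the resulting cells by $T_i^+$ and $T_i^-$, and put $S^\pm=\bigcup_i\pi(T_i^\pm)$. If $S$ carries a good analytic curve, its $(m-1)$-jet lies in $R_C$ on a subinterval, so its $k$-jet meets $S^+$. By Lemma 5.2, $S\setminus S^+$ therefore carries no good curve. In the same way $S^+\setminus S^-$ carries no bad curve. It remains to show that $\dim(S^+\cap S^-)<\dim S$, for then induction applies to $S^+\cap S^-$.

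Otherwise some $\pi(T_i^+)\cap\pi(T_j^-)$ contains a nonempty open subset of $S$. By Sard's theorem it contains a common regular value $\bar y$ of the maps $\pi:T_i^+\to S$ and $\pi:T_j^-\to S$. Let $\theta$ be an analytic section of the first map near $\bar y$. Let $\Phi$ be the local flow near $\theta(\bar y)$ given by Lemma 5.1(i). The map
$$(t,y)\mapsto\big(t,\pi\Phi_t(\theta(y))\big)$$
preserves $t$ and is the identity for $t=0$. So it is a local analytic diffeomorphism of $\mathbb R\times S$ at $(0,\bar y)$. It sends $\partial_t$ to a holonomic field $X$ all of whose curves are good. The same construction with $T_j^-$ gives a holonomic field $Y$ near $(0,\bar y)$ all of whose curves are bad. This contradicts Proposition 4.2. □

**Theorem 5.4.** *Every semialgebraic convex cone $C\subset\mathbb R^m$ has a semialgebraic test of order $\lfloor m/3\rfloor+2$.*

*Proof.* Let $k=\lfloor m/3\rfloor$. Partition $\mathcal J^k$ as in Lemma 5.3, and let $R$ be the union of the pieces that carry a good curve.

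Let $\varphi$ be $\mathcal C^{k+2}$. By (D), every subinterval of its domain contains an interval $J$ on which $\varphi''$ is carried by one piece and is either good or bad. If it is good, both sides of (3.2) hold throughout $J$. If it is bad, the piece is disjoint from $R$ by purity, and both sides fail throughout $J$. The union of these intervals is open and dense. □

**Remark 5.5.** Semialgebraicity was used only through (A). So a definable test of the same order exists for every convex cone definable in an o-minimal expansion of the real field with analytic cell decomposition. An example is $\mathbb R_{\mathrm{an},\exp}$ [5], which covers the exponential and power cones and their interiors.

We now show that the order cannot be lowered. The construction exposes curves by squaring their equations, a device familiar from neighborly embeddings [7].

**Theorem 5.6.** *For every $m\ge3$ there is a closed, pointed, semialgebraic convex cone $K\subset\mathbb R^m$ with nonempty interior such that neither $\operatorname{int}K$ nor $\operatorname{int}K\cup\{0\}$ has a test of order less than $\lfloor m/3\rfloor+2$. No regularity of the test set is assumed.*

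*Proof.* Put $k=\lfloor m/3\rfloor-1$ and $e=m-k-3$, so that $e\ge2k$. Define
$$E(x,y)=(1,x,\dots,x^e,\ y,xy,\dots,x^ky,\ y^2)\in\mathbb R^m,$$
and let $K$ be the closed convex cone generated by $E([0,1]\times\mathbb R)$. It is semialgebraic by Carathéodory's theorem and (A). It has interior points because the monomials are independent. It is pointed because on $[0,1]\times\mathbb R$ the norm of $E$ is bounded by a multiple of $1+y^2$, the sum of its first and last coordinates.

Let $C$ be either of the two cones in the statement. For an analytic function $q$ on $(0,1)$ put $g_q(t)=E(t,q(t))$.

*If $q$ is a polynomial of degree at most $k$, then $g_q$ is bad.* Indeed, $(y-q(x))^2=\xi E(x,y)$ for some $\xi\in K'\setminus\{0\}$. This functional annihilates $g_q$, so no gap of a second primitive of $g_q$ lies in $\operatorname{int}K$. The gaps are nonzero, since their first coordinates are positive.

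*For every other analytic $q$, the curve $g_q$ is good.* Let $\xi\in K'$ and write $\xi E=\alpha y^2+b(x)y+c(x)$, where $\deg b\le k$. Suppose that $\xi g_q$ vanishes on an interval. Then $y=q(t)$ minimizes $\xi E(t,y)$ there, so $2\alpha q+b=0$. This forces $\alpha=0$, then $b=0$, and then $c=0$. So for $\xi\ne0$ the second primitives of $\xi g_q$ are strictly convex. Every $\xi\in K'\setminus\{0\}$ is thus positive on all gaps, which therefore lie in $\operatorname{int}K$.

A test $R$ of order $r$ gives the test $R\times\mathbb R^m$ of order $r+1$. So it suffices to exclude a test $R$ of order $k+2$. We have $j^kg_q(t)=\Theta(t,j^kq(t))$ for a polynomial map $\Theta$. Put
$$\mathcal Z=\{(t,z)\in(0,1)\times\mathbb R^{k+1}:\ \Theta(t,z)\notin R\}.$$
Each $(t,z)$ lies on the graph of $j^kq$ for a polynomial $q$ of degree at most $k$. By (3.2), a dense part of that graph lies in $\mathcal Z$. Hence $\mathcal Z$ is dense.

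Enumerate the subintervals of $(0,1)$ with rational endpoints as $I_1,I_2,\dots$. Starting from $q_0=t^{k+1}$, we construct real polynomials $q_l$ and distinct points $t_l\in I_l$ such that
$$(t_l,j^kq_l(t_l))\in\mathcal Z,\qquad j^kq_l(t_i)=j^kq_{l-1}(t_i)\ \ (i<l),\qquad\sup_{\zeta\in\mathbb C,\,|\zeta|\le l}|q_l(\zeta)-q_{l-1}(\zeta)|<2^{-l-1}.$$
Fix $\tau\in I_l\setminus\{t_1,\dots,t_{l-1}\}$ and take $(t_l,z_l)\in\mathcal Z$ near $(\tau,j^kq_{l-1}(\tau))$. There is a unique polynomial $\beta$ of degree at most $k$ for which
$$q_l=q_{l-1}+\beta\prod_{i<l}(t-t_i)^{k+1}$$
has $k$-jet $z_l$ at $t_l$. It tends to zero as $(t_l,z_l)$ tends to $(\tau,j^kq_{l-1}(\tau))$, so all the requirements can be met.

The limit $q$ of the $q_l$ is entire. By Cauchy's estimate its coefficient of $t^{k+1}$ is nonzero, so $g_q$ is good. But $j^kg_q(t_l)\notin R$ for all $l$, and the points $t_l$ are dense. This contradicts Definition 3.5. □

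**Remark 5.7.** The lower bound is not an effect of requiring the exceptional set to be nowhere dense. For the cones above, no Borel set $R\subset\mathcal J^k$ satisfies (3.2) almost everywhere, even for polynomial curves alone. Indeed, as $q$ ranges over the polynomials of degree at most $k$, the graphs of $j^kq$ foliate $(0,1)\times\mathbb R^{k+1}$, and so do the graphs of $j^k(t^{k+1}+q)$. By Fubini's theorem, the first family would make the complement of $\mathcal Z$ null, and the second would make $\mathcal Z$ null.

## 6. Applications

Tinh and Kim characterize strict convexity by first derivatives [15, Corollary 4.5]. Our results give the criteria of second and higher order.

**Corollary 6.1.** *Let $K\subset\mathbb R^m$ be a closed convex cone with nonempty interior, and let $f$ be $\mathcal C^2$ on an open convex set $D$. Then $f$ is strictly convex with respect to $K$ if and only if*
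$$D^2f(x)(h,h)\in K\quad\text{and}\quad L_f(x;h)\cap\operatorname{int}K\neq\emptyset\qquad(x\in D,\ h\ne0).$$
*Strict convexity always has a test of order $m+1$. The least order that suffices for all semialgebraic cones $K\subset\mathbb R^m$ of this kind is $\lfloor m/3\rfloor+2$.*

*Proof.* If a subspace $L$ meets $\operatorname{int}K$, then $\operatorname{cl}(L\cap\operatorname{int}K)=L\cap K$. Otherwise this closure is empty. Now apply Theorems 3.1, 3.7, 5.4 and 5.6 with $C=\operatorname{int}K$. □

**Example 6.2.** Let $K$ be the cone of positive semidefinite matrices in the six-dimensional space of symmetric $3\times3$ matrices. By Theorem 5.4, strict convexity has a test of order four. It has none of order three. Indeed, for $m=6$ the vector $E(x,y)$ lists the entries of $vv^\top$ with $v=(1,x,y)^\top$. For affine $q$, the polynomial $(y-q(x))^2$ corresponds to a functional $M\mapsto a^\top Ma$, which belongs to $K'$. So the proof of Theorem 5.6 applies to this cone unchanged.

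**Example 6.3.** Let $C$ be the lexicographic cone, consisting of $0$ and the vectors whose first nonzero coordinate is positive. Let $\varphi$ be $\mathcal C^2$. By (D), every interval has a subinterval on which either $\varphi''=0$, or the first nonzero coordinate of $\varphi''$ has a fixed index and sign. On such a subinterval the gaps are zero, or have first nonzero coordinate of that index and sign, respectively. Hence $C$ is a test of order two for itself in every dimension. By Corollary 3.6, a $\mathcal C^2$ function on an open convex set is lexicographically convex exactly when, on each line, its second derivative along the line belongs to $C$ on a dense set.
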